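\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ttc}{\varphi^{\mathrm{ttc}}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{How much of the core characterizes top trading cycles on single-peaked and single-dipped domains?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{EYb} show that strategy-proofness, individual rationality, and pair rationality do not characterize top trading cycles (TTC) on the single-peaked domain. We show that nothing short of the whole core repairs this failure. For every cycle of two or more agents, some strategy-proof and individually rational rule on this domain is blocked by that cycle and never by another. With $n$ agents, all $(e+o(1))(n-1)!$ cycles must therefore be protected. If the rule is also group strategy-proof and Pareto efficient, the least number is $(2e+o(1))(n-2)!$, and for $n\geq3$ it includes cycles of $n-1$ agents. On the single-dipped domain, we determine exactly which restrictions of pair rationality to given ranks characterize TTC among individually rational rules. Without strategy-proofness, every rank condition is needed. With it, the least number is $n-1$.
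\end{abstract}

\section{Introduction}

A classic theorem of \citet{RP} identifies the top trading cycles (TTC) allocation as the only one that no cycle of agents can block by trading endowments.\footnote{TTC first appeared in \citet{SS}, who credit it to Gale.} \citet{EYa} recently showed that strategy-proofness (SP) makes almost all of these constraints redundant on the unrestricted domain. It suffices to protect individuals and pairs, that is, to impose individual rationality (IR) and pair rationality (PR). In a follow-up, \citet{EYb} find that this is false on the single-peaked domain, where they construct a rule that only three-agent cycles block. On the single-dipped domain, they find that IR and PR suffice without SP, whereas protecting only first and second choices does not suffice for $n\geq4$ agents, even with SP.

We ask how much protection each domain actually requires. Their results leave open, for instance, whether protecting triples or adding efficiency restores uniqueness under single-peakedness.

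Neither does once $n\geq4$. Among SP and IR rules on the single-peaked domain, no cycle's constraint follows from all the others together (Theorem~\ref{thm:all}). Group strategy-proofness (GSP) and Pareto efficiency help little. Some rule other than TTC satisfies both, satisfies IR, and is immune to every coalition of at most $n-2$ agents (Theorem~\ref{thm:example}). A converse (Theorem~\ref{thm:converse}) shows that this coalition size is best possible (Corollary~\ref{cor:size}). It also shows that under IR, GSP, and Pareto efficiency, the least number of cycles to protect is $(2e+o(1))(n-2)!$ (Corollary~\ref{cor:count}). With SP in place of GSP, we locate the constant only between $2e$ and $3e$.

On the single-dipped domain, we index the constraints in PR by the ranks that two agents give each other's endowments. We find all sets of ranks that characterize TTC among IR rules, with and without SP (Theorem~\ref{thm:dipped}). With SP, it is enough to protect pairs who rank each other's endowments \emph{in the same position}, but one cannot stop before position $n-1$.

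The closest work besides \citet{EYb} concerns efficiency. On the unrestricted domain, SP and IR characterize TTC together with Pareto efficiency \citep{Ma} or pair efficiency \citep{Ekici}. Both results hold under single-dippedness \citep{Tamura,HZ}. Under single-peakedness, \citet{Bade}, \citet{Liu}, and \citet{HT} give other SP, IR, and Pareto-efficient rules. To our knowledge, none of these alternatives has been shown to satisfy PR. \citet{GT} identify all domains on which the efficiency characterizations hold. Their counterexample separates two agents who rank each other's endowments first, so it violates PR. Our efficient rule borrows their idea of lengthening a cycle at one agent's expense, and the exchange between neighbors that it uses comes from Bade's crawler.

\section{Model}

There are $n\geq2$ agents, $N=\{1,\ldots,n\}$. Agent $i$ is endowed with object $o_i$, and objects are ordered $o_1<\cdots<o_n$. Each agent has a strict order $P_i$ over the objects. An order is \emph{single-peaked} if its upper contour sets are intervals, and \emph{single-dipped} if its lower contour sets are intervals. An allocation $\mu$ is a bijection from agents to objects. A rule $\phi$ on a domain selects an allocation $\phi(P)$ at every profile $P$ of orders from that domain.

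Given the others' reports, an agent \emph{can obtain} an object if some report gives it to her. A rule is \emph{SP} if every agent always receives her favorite among the objects she can obtain. It is \emph{GSP} if no group can misreport so that all its members weakly gain and one strictly gains. It is \emph{nonbossy} if no agent can change the allocation without changing her own assignment. GSP implies SP and nonbossiness.

A rule is \emph{Pareto efficient} if no allocation ever makes all agents weakly better off, and one strictly, than the selected one. It is \emph{pair efficient} if no two agents ever prefer each other's assignments.

A \emph{cycle} $C=(i_1,\ldots,i_m)$ is a cyclically ordered list of distinct agents, its \emph{members}. A member's \emph{target} is her successor's endowment. An allocation \emph{executes} $C$ if it gives every member her target. The cycle \emph{blocks} $\mu$ at $P$ if every member weakly prefers her target to her assignment and some member strictly does. It blocks a rule if it blocks the selected allocation at some profile.

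A rule is \emph{IR} if no one-agent cycle blocks it. Given a family $\mathcal C$ of cycles with at least two members, a rule is \emph{$\mathcal C$-rational} if no cycle in $\mathcal C$ blocks it. It is \emph{$k$-rational} if no cycle with two to $k$ members blocks it. Thus \emph{PR} is $2$-rationality.

TTC, written $\ttc$, repeatedly executes and removes cycles whose members rank their targets first among the remaining objects. The order of removal does not matter. We use two known facts, valid for all strict preferences. First, $\ttc(P)$ is the unique allocation that no cycle blocks at $P$, and so it is Pareto efficient \citep{RP}. Second, TTC is GSP \citep{Bird}. Axioms \emph{characterize TTC} on a domain if it is the only rule there that satisfies them.

\section{Results}

We begin with the single-peaked domain. Our first result shows that under SP and IR the constraints of the core are logically independent.

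\begin{theorem}\label{thm:all}
For every family $\mathcal U$ of cycles with at least two members, there is an SP and IR rule on the single-peaked domain that is blocked by exactly the cycles in $\mathcal U$. Hence SP, IR, and $\mathcal C$-rationality characterize TTC on this domain if and only if $\mathcal C$ contains every cycle with at least two members.
\end{theorem}

\begin{proof}
The second statement follows from the first and the uniqueness of the unblocked allocation. We construct the rule.\footnote{When $n=3$ and $\mathcal U$ consists of the two three-agent cycles, the construction gives the rule of \citet{EYb}.}

Let $C$ have $m\geq2$ members, whose endowments form the set $A=\{a_1<\cdots<a_m\}$. Let $c_p$ be the member whose target is $a_p$. Call $P$ a \emph{$C$-profile} if every nonmember ranks her endowment first and every member ranks her target first within $A$. At such a profile TTC executes $C$. The profile determines $C$, because the members are exactly the agents who do not rank their endowments first.

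At a $C$-profile, the second choice of $c_p$ within $A$ is $a_{p-1}$ or $a_{p+1}$. We say that she \emph{leans left} or \emph{leans right}, respectively. The profile is \emph{critical at $p$}, where $1\leq p<m$, if $c_1,\ldots,c_p$ lean right and $c_{p+1},\ldots,c_m$ lean left. Every $C$ has critical profiles.

If $C\in\mathcal U$ and $P$ is a $C$-profile that is critical at $p$, let $\phi$ give $a_{p+1}$ to $c_p$ and $a_p$ to $c_{p+1}$. Call these two agents \emph{diverted}. All other assignments, at all profiles, are those of TTC.

\step{Strategy-proofness.}
Fix agent $i$ and the others' reports. If no report makes $i$ diverted, she faces TTC and cannot gain. Otherwise, some report makes her diverted as the member $c_q$ of some $C\in\mathcal U$. Then $c_1,\ldots,c_{q-1}$ lean right and $c_{q+1},\ldots,c_m$ lean left.

Whatever $i$ reports, TTC gives her her reported favorite in $A$. Indeed, the nonmembers leave with their endowments, after which the other members point along $C$ toward $i$.

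Suppose this favorite is $a_q$. The profile is then a $C$-profile, critical at $q$ if she leans right and at $q-1$ if she leans left. In both cases she receives her second choice within $A$. Suppose instead that the favorite is not $a_q$. Then she is not diverted, since the others' reports are compatible with a $C'$-profile with $i\in C'$ only if $C'=C$. In every case $i$ receives her reported favorite in $A\setminus\{a_q\}$, so she cannot gain.

\step{Individual rationality.}
A diverted agent receives her second choice within $A$. Her endowment lies in $A$ and is not her first choice there. All other agents receive their TTC assignments.

\step{Blocking cycles.}
Blocking can occur only at a $C$-profile that is critical at some $p$, with $C\in\mathcal U$. There, $C$ blocks. Let $D$ be any blocking cycle. Nonmembers of $C$ hold their endowments and rank them first, so $D$ contains only members of $C$. Each member of $D$ must have the same target as in $C$, except that $c_p$ may have $a_{p+1}$ and $c_{p+1}$ may have $a_p$.

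Someone in $D$ strictly gains, so one of these two belongs to $D$ and has her target from $C$. The other cannot have that same object as her target. Hence all members of $D$ have their targets from $C$, and $D=C$.
\end{proof}

We next add GSP and efficiency. Say that a single-peaked order \emph{runs from $a$ to $b$} if it begins with the objects from $a$ to $b$, listed consecutively along the line. The following lemma adapts a standard argument \citep{Papai,Takamiya}.

\begin{lemma}\label{lem:mono}
Let $\phi$ be SP and nonbossy on the single-peaked domain. If agent $i$ weakly prefers $a$ to $\phi_i(P)$, the allocation is unchanged when she switches to an order that runs from $a$ to $\phi_i(P)$. In particular, it is unchanged when she switches to any single-peaked order that ranks her assignment first. Moreover, $\phi$ is GSP.
\end{lemma}

\begin{proof}
Every object that the new order ranks above $\phi_i(P)$ was ranked above it before, so she cannot obtain it. She therefore keeps her assignment, and nonbossiness applies.

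Now suppose a group's misreport changes $\mu$ to $\nu$ and all its members weakly gain. Let each member $i$ switch, in turn, to an order that runs from $\nu(i)$ to $\mu(i)$. Starting from the true profile, the allocation remains $\mu$. Starting from the misreport, it remains $\nu$. The final profiles coincide, so $\mu=\nu$.
\end{proof}

Call a member $r$ of a cycle \emph{isolated} if neither $r-1$ nor $r+1$ is a member.

\begin{theorem}\label{thm:example}
Let $C$ be a cycle with at least two members in which agent $1$ or agent $n$ is an isolated member. There is a GSP, IR, and Pareto-efficient rule on the single-peaked domain that is blocked by $C$ and by no other cycle.
\end{theorem}

\begin{proof}
By symmetry, suppose $1$ is a member and $2$ is not. Let $z$ be the predecessor of $1$. Let $P^0$ be the order $o_1\succ o_2\succ\cdots\succ o_n$. Every other single-peaked order ranks $o_2$ above $o_1$.

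Call $P$ \emph{special} if $\ttc(P)$ executes $C$ and $P_2=P^0$. Such profiles exist. At a special profile, TTC gives $o_1$ to $z$ and hence, by IR, $o_2$ to agent $2$. Moreover $P_z=P^0$, since otherwise the cycle obtained by inserting $2$ between $z$ and $1$ would block $\ttc(P)$.

At special profiles, let $\psi$ give $o_1$ to agent $2$ and $o_2$ to $z$. All other assignments, at all profiles, are those of TTC.

\step{Blocking cycles.}
Let $P$ be special and $\mu=\psi(P)$. Clearly $C$ blocks $\mu$. Let $t(i)$ be the round in which $i$ leaves under TTC, except that we set $t(2)=t(1)$. This lowers $t(2)$, since agent $2$ points to $o_1$ until it is removed.

If $\mu(i)=o_j$, then $t(j)=t(i)$. If $i\notin\{2,z\}$ prefers $o_j$ to $\mu(i)$, then $t(j)<t(i)$. Agent $2$ has her first choice. Agent $z$ prefers only $o_1$ to her assignment, and $t(1)=t(z)$. Thus $t$ never increases along a blocking cycle, so it is constant there. It follows that $z$ is a member with target $o_1$ and that every other member's target is her assignment. The cycle is therefore $C$. In particular, $\psi$ is IR.

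\step{Pareto efficiency.}
For special $P$, let $P'$ be the profile in which $z$ instead reports $o_2\succ o_1\succ o_3\succ\cdots$. A cycle that blocks $\psi(P)$ at $P'$ also blocks it at $P$, and it cannot be $C$. Hence there is none, and
\begin{equation}\label{eq:prime}
\psi(P)=\ttc(P').
\end{equation}
A Pareto improvement on $\psi(P)$ at $P$ must leave $o_1$ with agent $2$, and therefore $o_2$ with $z$. It would then be a Pareto improvement at $P'$ as well, contradicting \eqref{eq:prime}.

\step{Strategy-proofness.}
Agents other than $2$ and $z$ always receive their TTC assignments. Agents $2$ and $z$ can make the profile special only by reporting $P^0$. Fix the others' reports so that this report does make it special, since otherwise the agent faces TTC.

If agent $2$ has preference $P^0$, she receives her first choice. With any other preference, she receives at least $o_2$, which she prefers to the object $o_1$ that reporting $P^0$ yields. Her other reports yield TTC assignments, so they do not help either.

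By \eqref{eq:prime}, agent $z$ can obtain $o_2$ under TTC. With any preference other than $P^0$, she therefore receives an object at least as good as $o_2$, and this object is not $o_1$. She gains neither from $P^0$, which yields $o_2$, nor from another report. With preference $P^0$, she receives $o_2$ and cannot obtain $o_1$.

\step{Group strategy-proofness.}
By Lemma~\ref{lem:mono}, it suffices to prove nonbossiness. Suppose $i$ changes her report and keeps her assignment. If $i\notin\{2,z\}$, the TTC allocation is unchanged, because TTC is nonbossy. Both profiles are then special or neither is, and $\psi$ is unchanged.

If $i=z$, then by \eqref{eq:prime} both allocations are TTC allocations at profiles that differ only in her report, so they coincide. If $i=2$, neither profile is special, since she receives $o_1$ at a special profile and, by IR, under no report other than $P^0$. Nonbossiness of TTC again applies.
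\end{proof}

For example, let $n=4$ and $C=(1,3,4)$. Suppose agents $1,2,3,4$ have peaks $o_3,o_1,o_4,o_1$. TTC assigns them $o_3,o_2,o_4,o_1$, while $\psi$ assigns them $o_3,o_1,o_4,o_2$. Thus SP, IR, PR, and Pareto efficiency together do not characterize TTC.

For the converse we need a lemma. Its device of shortening a cycle comes from \citet{Ekici}; see also \citet{ES} and \citet{GT}. Fix a rule, a possibly empty set $W$ of agents, and reports for them. Suppose that, whatever the others report, the agents in $W$ receive one another's endowments. Call the other agents and objects \emph{remaining}. A cycle of remaining agents \emph{forms} if each member ranks her target first among the remaining objects.

\begin{lemma}\label{lem:adjacent}
In this setting, let $\phi$ be SP on the single-peaked domain, and let $C$ be a cycle of at least two remaining agents. Suppose that every shorter cycle is executed whenever it forms. Then, whenever $C$ forms:
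\begin{enumerate}
\item[(i)] each member can obtain every member's endowment other than her target;
\item[(ii)] if $\phi$ is pair efficient, the endowment of each nonisolated member goes to that member's predecessor.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), a member who ranks such an endowment first forms a shorter cycle.

For (ii), let $r$ and $r'=r\pm1$ be members, with predecessors $z$ and $z'$. Suppose $z$ does not receive $o_r$. Let her switch to an order that begins $o_r\succ o_{r'}$. By SP she cannot obtain $o_r$, so by (i) she receives $o_{r'}$. Now $C$ still forms and $z'$ misses her target. Let $z'$ switch to an order that begins $o_{r'}\succ o_r$. For the same reasons, she receives $o_r$. By (i) and SP, $z$ still receives $o_{r'}$. The two agents prefer each other's assignments, a contradiction.
\end{proof}

\begin{theorem}\label{thm:converse}
Consider the single-peaked domain and cycles with at least two members.
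\begin{enumerate}
\item[(a)] SP, IR, pair efficiency, and $\mathcal C$-rationality characterize TTC if $\mathcal C$ contains every cycle with an isolated member.
\item[(b)] GSP, IR, Pareto efficiency, and $\mathcal C$-rationality characterize TTC if $\mathcal C$ contains every cycle that has at most $n/2$ members, or an isolated leftmost or rightmost member, or at least two isolated members.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi$ satisfy the axioms in question.

\step{Part (a).}
Fix $W$ as above. By induction on length, every cycle that forms is executed. A one-agent cycle or a cycle in $\mathcal C$ would otherwise block. Any other cycle has no isolated member, so Lemma~\ref{lem:adjacent}(ii) applies.

Now fix $P$ and start from $W=\varnothing$. The next cycle that TTC removes at $P$ forms, and so is executed, whatever the remaining nonmembers report. We may therefore add its members to $W$ and repeat. This gives $\phi(P)=\ttc(P)$.

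\step{Part (b): reduction.}
Take $W=\varnothing$. It suffices to show that every cycle that forms is executed. Indeed, if a cycle blocks, Lemma~\ref{lem:mono} lets its members move their targets to the top without changing the allocation, so that it forms and is not executed.

We again use induction on length. The argument in (a) covers all cycles except those with more than $n/2$ members and exactly one isolated member $r$, who is neither leftmost nor rightmost. Let $C$ be such a cycle, and let $z$ be the predecessor of $r$. By Lemma~\ref{lem:adjacent}(ii), all members other than $z$ receive their targets whenever $C$ forms.

Suppose that $z$ misses $o_r$ at some profile where $C$ forms. Let $\mu$ be the allocation there, and let $K$ be the cycle containing $z$ that $\mu$ executes. Choose the profile so that $K$ is as short as possible. The cycle $K$ goes from $z$ to a nonmember $y$ of $C$, continues through nonmembers until it reaches $r$, and then follows $C$ back to $z$. By symmetry, suppose $y<r$. By Lemma~\ref{lem:mono}, we may assume that the order of each $i\neq z$ runs from $\mu(i)$ to $o_y$. The cycle $C$ still forms.

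\step{Part (b): shortening $K$.}
Let $y'>r$ be the smallest index such that $z$ can obtain $o_{y'}$. It exists by Lemma~\ref{lem:adjacent}(i), because $r$ is not rightmost. Let $I$ be the set of objects strictly between $o_y$ and $o_{y'}$. Agent $z$ can obtain no object in $I$: she prefers those up to $o_r$ to her assignment $o_y$, and the others are excluded by the choice of $y'$.

Let $z$ switch to a single-peaked order that ranks $o_r$ first, then the rest of $I$, and then $o_{y'}$. Call the new allocation $\nu$. By SP, $\nu(z)=o_{y'}$. Since $C$ still forms, $y'$ is a nonmember of $C$. Every cycle other than $K$ that $\mu$ executes has fewer than $n/2$ members and still forms, so $\nu$ executes it too. Hence $y'$ lies on $K$, after $y$ and before $r$.

Let $u$ be the agent with $\mu(u)=o_{y'}$. Her order lists $o_{y'}$, then $I$, then $o_y$. If $\nu(u)\in I$, then $z$ and $u$ prefer each other's assignments. So $u$ weakly prefers $o_y$ to $\nu(u)$.

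Let $\mu'$ be obtained from $\mu$ by exchanging the assignments of $z$ and $u$. It gives $o_{y'}$ to $z$, $o_y$ to $u$, and everyone else her first choice. All agents thus weakly prefer $\mu'$ to $\nu$, and Pareto efficiency gives $\nu=\mu'$. Under $\nu$, agent $z$ still misses $o_r$, and her cycle skips the part of $K$ from $y$ to $u$. This contradicts the choice of $K$.
\end{proof}

These theorems determine how large the protected coalitions must be.

\begin{corollary}\label{cor:size}
Let $n\geq4$. On the single-peaked domain, SP, IR, and $k$-rationality characterize TTC if and only if $k\geq n$. If GSP, Pareto efficiency, or both are added, they do so if and only if $k\geq n-1$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:all}. For the second, necessity follows from Theorem~\ref{thm:example} with $C=(1,3,4,\ldots,n)$. Sufficiency under Pareto efficiency follows from Theorem~\ref{thm:converse}(a), as an $n$-agent cycle has no isolated member.

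It remains to consider a GSP, IR, and $(n-1)$-rational rule other than TTC. Some $n$-agent cycle $C$ blocks it. By Lemma~\ref{lem:mono}, $C$ forms at some profile without being executed. Let $c_p$ be the agent with target $o_p$. By Lemma~\ref{lem:adjacent}(i), whenever $C$ forms, each agent receives her first or second choice. The allocation then differs from executing $C$ only by disjoint swaps of targets between agents $c_p$ and $c_{p+1}$.

Choose a profile and a swap with $p$ as small as possible. If $p\geq2$, let $c_p$ lean left instead. By SP she still misses $o_p$, so she swaps with $c_{p-1}$, a contradiction. Hence $p=1$, and $c_3$ receives $o_3$ or $o_4$. In the latter case she leans right, and in the former Lemma~\ref{lem:mono} lets us assume so. Now let $c_2$ lean right. She still misses $o_2$, so she swaps with $c_3$. But $o_2$ is neither the first nor the second choice of $c_3$.
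\end{proof}

They also give the number of constraints that a characterization needs.

\begin{corollary}\label{cor:count}
On the single-peaked domain, consider the least size of a family $\mathcal C$ for which SP, IR, and $\mathcal C$-rationality characterize TTC. As $n\to\infty$, it is $(e+o(1))(n-1)!$. If GSP and Pareto efficiency are added, it is $(2e+o(1))(n-2)!$. If only Pareto efficiency is added, it lies between $(2e-o(1))(n-2)!$ and $3e(n-2)!$.
\end{corollary}

\begin{proof}
The number of cycles consisting of a given agent and at least one of $h$ given others is
\[
f(h)=h!\sum_{j=0}^{h-1}\frac1{j!}.
\]
It is less than $e\,h!$ and asymptotic to it. Sorting cycles by their leftmost members gives $\sum_{h=1}^{n-1}f(h)=(e+o(1))(n-1)!$ in all, so Theorem~\ref{thm:all} yields the first statement.

Theorem~\ref{thm:example} shows that at least $2f(n-2)-f(n-3)$ cycles are needed under either set of added axioms. Theorem~\ref{thm:converse}(a) uses at most $2f(n-2)+(n-2)f(n-3)<3e(n-2)!$ cycles.

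In Theorem~\ref{thm:converse}(b), at most $2n^{n/2}$ cycles have at most $n/2$ members. At most $2\sum_{h=1}^{n-2}f(h)=(2e+o(1))(n-2)!$ have an isolated leftmost or rightmost member. Each of the other listed cycles has two isolated members in $\{2,\ldots,n-1\}$. These have three distinct neighbors if they are two positions apart, and four otherwise. There are thus at most $nf(n-4)+n^2f(n-5)=O((n-3)!)$ such cycles. The total is $(2e+o(1))(n-2)!$.
\end{proof}

We now turn to the single-dipped domain, where pairs suffice and the question is which of their objections matter. Let $\mathcal R$ be a symmetric subset of $\{1,\ldots,n-1\}^2$. A rule is \emph{$\mathcal R$-pair rational} if a pair $(i,j)$ never blocks its allocation when $i$ ranks $o_j$ in position $a$ and $j$ ranks $o_i$ in position $b$, with $(a,b)\in\mathcal R$. We count $(a,b)$ and $(b,a)$ as one \emph{rank condition}.

The top-top and top2-top rationality of \citet{EYa} are the conditions $(1,1)$ and $(2,1)$. Under IR, no member of a blocking pair ranks her target last, so all the rank conditions together amount to PR. For $i<j$, define
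\[
B_{ij}=\{n-j+1,\ldots,n-j+i\}\times\{i,\ldots,n-j+i\}.
\]

\begin{theorem}\label{thm:dipped}
On the single-dipped domain:
\begin{enumerate}
\item[(a)] IR and $\mathcal R$-pair rationality characterize TTC if and only if $\mathcal R=\{1,\ldots,n-1\}^2$.
\item[(b)] SP, IR, and $\mathcal R$-pair rationality characterize TTC if and only if $\mathcal R$ intersects $B_{ij}$ for all $i<j$. The same holds with GSP in place of SP.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $i<j$, and suppose $i$ prefers $o_j$ to $o_i$. The objects she ranks weakly below $o_j$ form an interval $\{o_l,\ldots,o_j\}$ with $l\leq i$, so $o_j$ has position $n-j+l$. Each $l\in\{1,\ldots,i\}$ is attained by a single-dipped order that begins, from the worst object upward,
\[
o_{i+1},\ldots,o_{j-1},\ o_i,o_{i-1},\ldots,o_l,\ o_j.
\]
In this order, $o_j$ and $o_i$ are the top two objects in $\{o_i,\ldots,o_j\}$. A symmetric statement holds for agent $j$.

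Consequently, if each of $i$ and $j$ prefers the other's endowment to her own, their ranks lie in $B_{ij}$. Conversely, every point of $B_{ij}$ is attained by orders $Q_i,Q_j$ under which each ranks the other's endowment first and her own second within $\{o_i,\ldots,o_j\}$.

\step{Necessity.}
Let $\eta^{ij}$ apply TTC after moving $o_j$ to the bottom of agent $i$'s order.\footnote{Running TTC with restricted trading partners is a familiar device; see, for example, \citet{EYc}.} Agent $i$ never receives $o_j$, and her ranking of the other objects is unchanged. Hence $\eta^{ij}$ inherits GSP and IR from TTC, and no pair other than $(i,j)$ blocks it. When that pair blocks, its ranks lie in $B_{ij}$.

Consider a profile at which $i$ and $j$ report $Q_i$ and $Q_j$, agents to the left of $i$ report $o_1\succ\cdots\succ o_n$, and agents to the right of $j$ report the reverse order. The agents outside $\{i,\ldots,j\}$ keep their endowments, and TTC executes $(i,j)$. Thus $\eta^{ij}$ differs from TTC there. If $\mathcal R$ misses $B_{ij}$, this rule proves necessity in (b).

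For (a), suppose $(a,b)\notin\mathcal R$, where we may take $b\leq a$. Then $(a,b)\in B_{1j}$ for $j=n-a+1$. Use $\eta^{1j}$ at one profile of the above form with ranks $(a,b)$, and TTC at all other profiles. This rule is IR and $\mathcal R$-pair rational.

\step{Sufficiency.}
Sufficiency in (a) is Theorem~1 of \citet{EYb}, which states that IR and PR characterize TTC on this domain. For (b), let $\phi$ satisfy the axioms, fix $P$, and remove TTC cycles one at a time. We maintain that the remaining agents form an interval $\{i,\ldots,j\}$, and that $\phi$ executes the removed cycles whatever the remaining agents report.

Every agent's favorite remaining object is $o_i$ or $o_j$. If $i$ or $j$ favors her own endowment, IR gives it to her whatever the other remaining agents report, and we remove her.

Otherwise $i<j$ and each favors the other's endowment. Fix any reports for the agents between them, and choose $Q_i,Q_j$ as above with ranks in $\mathcal R\cap B_{ij}$. At $(Q_i,Q_j)$ the two must exchange endowments, since they would otherwise block. At $(Q_i,P_j)$, SP gives $o_i$ to $j$, and IR then gives $o_j$ to $i$. At $(P_i,P_j)$, SP therefore gives $o_j$ to $i$. By symmetry, $j$ receives $o_i$. We remove both agents and continue, which yields $\phi(P)=\ttc(P)$.
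\end{proof}

For $j=n-a+1$, we have $B_{1j}=\{a\}\times\{1,\ldots,a\}$. Under SP and IR, a characterization therefore needs a rank condition with larger coordinate $a$ for each $a=1,\ldots,n-1$. Taking $a=3$ recovers Proposition~2 of \citet{EYb}, and taking $a=n-1$ shows that no smaller bound on ranks will do. Conversely, $B_{ij}$ always contains $(n-j+i,\,n-j+i)$. The $n-1$ conditions $(1,1),\ldots,(n-1,n-1)$ thus suffice, and no smaller number does.

\end{document}
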